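# Nonconvex Power Markets on Arbitrary DC Networks: Network-Independent Bounds on the Number of Relevant Lines and the Distance to an Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nodal power market has one price per node and one constraint per line, so the classic guarantees for nonconvex markets weaken as the grid grows. We show that this dependence can be removed in the lossless DC model. Suppose that each nodal injection varies in an interval and that the half-widths of these intervals add up to $P$. We prove that $O(\varepsilon^{-8})$ line limits imply all the others up to an error of $\varepsilon P$. The bound is independent of the size, topology, and reactances of the network and of the number of players. Its proof rests on a convexity property of pairs of electrical flows. As an application, we consider a network operator with a fixed topology and linear costs, and price-taking players of whom $N$ are nonconvex with injection sets of diameter at most $D$. If the convexified market has an equilibrium, then an exact equilibrium exists after the line limits and the system balance are each shifted by $O(D\log(N+1))$. This bound is independent of the network and of the number of periods, and its order is optimal.

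*Key words and phrases.* Energy markets, Nonconvex games, Approximate equilibria, DC power flow, Packing numbers.

## 1. Introduction

Start-up costs, minimum output levels, and block bids make the players of a power market nonconvex, and market-clearing prices may then fail to exist. Grübel et al. (2022) give an algorithm that decides existence for a class of such markets on networks. They close by asking whether approximate equilibria exist when exact ones do not. They also propose to study markets in which the transmission system operator (TSO) is convex and the producers face unit commitment constraints.

The classic tool for such questions is the Shapley–Folkman theorem; see Starr (1969) and Aubin and Ekeland (1976). It is effective if there are many more players than commodities or coupling constraints. A nodal market is not of this kind, because both grow with the grid. The underlying question is therefore how many constraints a power network really imposes.

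Several parts of the literature bear on this question. Zhai et al. (2010) and Ardakani and Bouffard (2013) observe that most line limits of practical instances are redundant and give methods to find them. Flow-based transmission rights rely on a small number of significant lines; see Chao et al. (2000). Kron reduction removes nodes without injections (Dörfler and Bullo 2013), but it loses the limits of the removed lines; see Jang et al. (2013). For approximate equilibria, see Nguyen and Vohra (2024) on good-by-good bounds for indivisible goods, Milgrom and Watt (2025) on markups, and Hübner (2026) on random markets. We are not aware of an earlier bound on the number of relevant lines that is polynomial in the accuracy and valid for all networks.

Our first main contribution is such a bound. Theorem 3.1 states that the rows of any matrix of power transfer distribution factors fall into $O(\varepsilon^{-8})$ classes of diameter $\varepsilon$, in the $L^2$-norm of any probability measure on the nodes. Consequently, $O(\varepsilon^{-8})$ line limits imply all the others up to $\varepsilon P$, where $P$ is the sum of the half-widths of the injection ranges (Theorem 4.1). These lines can be selected before any costs are known. For trees, a polynomial bound is elementary and is also a case of the packing theorem of Haussler (1995). For meshed networks, determinant arguments give only an exponential bound (Remark 3.4). The new ingredient is that the ratios of two electrical flows can be read off from a few convex functions. The construction is modeled on the star function of Baernstein (1974).

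Our second main contribution is a Shapley–Folkman theorem in which the network does not appear (Theorem 4.3). It assumes a TSO with a fixed topology and linear costs, and that the convexified market has an equilibrium. Shifting each line limit and the system balance by $O(D\log(N+1))$ then produces an exact equilibrium. Here $D$ bounds the size of a nonconvex player, and $N$ is the number of nonconvex players or, if smaller, the largest number of binding limits in a convexified equilibrium.

For on/off units in one period, a bound that also grows with the number of lines follows from the discrepancy theorem of Jiang and Reis (2022) and Lemma 3.2 below. Our rounding follows their method and the random walks of Bansal (2010) and Lovett and Meka (2015). What we add is the independence of the network, which is false for general matrices with bounded minors.

The paper proceeds as follows. Section 2 introduces the model, and Section 3 proves the packing theorem. Section 4 applies it to redundant limits, to switching and outages, and to the existence of equilibria. Section 5 discusses limitations and open problems. Throughout, $C$ and the constants in $O(\cdot)$ are absolute.

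## 2. The Market Equilibrium Problem

Let $G=(V,A)$ be a weakly connected directed graph without loops, with reactances $X_a>0$. Parallel lines are allowed. We fix a reference node $o$ and set $V'=V\setminus\{o\}$. An injection vector $b\in\mathbb R^{V'}$ is extended by $b_o=-\sum_{u\in V'}b_u$, but its norms are always taken over $V'$. Its DC flow is the unique $q\in\mathbb R^A$ for which there are phase angles $\theta$ with $\theta_o=0$ and

$$\sum_{a\in\delta^{\mathrm{out}}(u)}q_a-\sum_{a\in\delta^{\mathrm{in}}(u)}q_a=b_u\quad(u\in V),\qquad X_aq_a=\theta_u-\theta_v\quad(a=(u,v)\in A).\tag{1}$$

Let $B$ be the node–arc incidence matrix without the row of $o$, and let $\Gamma=\operatorname{diag}(1/X_a)$. Then $q=Hb$, where

$$H=\Gamma B^\top(B\Gamma B^\top)^{-1}$$

is the matrix of power transfer distribution factors. We denote its rows by $H_a$.

The market has a finite set $T$ of periods, and $H$ acts period by period. There is a finite set $I$ of price-taking players. Given prices $\pi\in\mathbb R^{V'\times T}$, player $i$ solves

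$$\max_{y_i}\quad \pi^\top h_i(y_i)-c_i(y_i)\quad\text{s.t.}\quad y_i\in Y_i.\tag{2}$$

The set $Y_i$ is nonempty and compact, the cost $c_i$ is lower semicontinuous, and the injection $h_i\colon Y_i\to\mathbb R^{V'\times T}$ is continuous. The TSO solves

$$\max_b\quad-\pi^\top b-\gamma^\top Hb\quad\text{s.t.}\quad q^-\le Hb\le q^+.\tag{3}$$

An *equilibrium* consists of prices $\pi$ and solutions of (2) and (3) with $\sum_ih_i(y_i)=b$.

The TSO obtains or disposes of balancing energy at $o$. The price of this energy and any linear transport costs are contained in $\gamma$. A closed system is the case in which $o$ is a leaf whose line has the limits $q^-=q^+=0$. The system balance is thus one of the line limits.

Let $S_i(\pi)$ be the set of injections $h_i(y_i)$ of the solutions of (2). We call player $i$ *convex* if $S_i(\pi)$ is convex for all $\pi$. We measure injections by

$$\|b\|=\Big(\sum_{t\in T}\|b_t\|_1^2\Big)^{1/2}$$

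and let $D$ be the largest diameter of $h_i(Y_i)$ among the nonconvex players. If these are generators of capacity at most $\Delta$, then $D\le\Delta\sqrt{|T|}$.

**Definition 2.1.** A *convexified equilibrium* consists of prices $\pi$ and points $\bar b_i\in\operatorname{conv}S_i(\pi)$ such that $\sum_i\bar b_i$ solves (3).

These prices are the convex hull prices of Gribik et al. (2007). If the players solve mixed-integer linear problems, for example, LP duality gives a convexified equilibrium whenever the convexified welfare problem is feasible.

## 3. The Number of Distinct Lines

For a probability vector $\mu$ on $V'$, let $\|z\|_\mu^2=\sum_u\mu_uz_u^2$. The *distance* between two lines $a,a'$ is $\|H_a-H_{a'}\|_\mu$.

**Theorem 3.1.** *Consider any DC network, a probability vector $\mu$ with $n$ nonzero entries, and $\varepsilon\in(0,1]$. Every set of lines with pairwise distances greater than $\varepsilon$ has at most*

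$$C\min\{n,\varepsilon^{-2}\}^{5/2}\,\varepsilon^{-3}\le C\varepsilon^{-8}$$

*elements. In particular, the lines can be partitioned into $O(\varepsilon^{-8})$ classes of diameter at most $\varepsilon$.*

We first reduce the dimension to $O(\varepsilon^{-2})$. We then show that the rows occupy only a very small part of the remaining space.

### 3.1. Reducing the Dimension

The first lemma is a variant of the matrix-tree theorem. The second is a volume argument of the kind used by Jiang and Reis (2022).

**Lemma 3.2.** *Every minor of $H$ has absolute value at most $1$. In particular, $\|Hb\|_\infty\le\|b\|_1$.*

*Proof.* Let $U\subseteq A$ and $S\subseteq V'$ have equal size. Obtain $\tilde B$ from $B$ by replacing the rows in $S$ with the unit rows of the lines in $U$. Both matrices are totally unimodular. Since $BH$ is the identity, $\tilde BH$ has unit rows outside $S$, and its other rows are the $H_a$ with $a\in U$. Hence

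$$|\det H_{U,S}|=|\det(\tilde BH)|=\frac{|\det(\tilde B\Gamma B^\top)|}{\det(B\Gamma B^\top)}.$$

By the Cauchy–Binet formula, the numerator is at most $\sum_Q|\det\tilde B_Q|\,|\det B_Q|\prod_{a\in Q}X_a^{-1}$, where $Q$ runs over the sets of $|V'|$ lines. As $|\det\tilde B_Q|\,|\det B_Q|\le(\det B_Q)^2$, this is at most the denominator. □

**Lemma 3.3.** *Let $M$ be the matrix with columns $Hv_1,\dots,Hv_r$, and let $W=\sum_j\|v_j\|_1^2$. For every integer $d\ge0$, there are at most $d$ rows of $M$ whose span is within Euclidean distance $\sqrt{\mathrm eW/(d+1)}$ of every row.*

*Proof.* By Lemma 3.2 and multilinearity, a minor of $M$ with column set $Q$ has absolute value at most $\prod_{j\in Q}\|v_j\|_1$. Select $k=d+1$ rows successively, each as far as possible from the span of its predecessors. Let $\delta_1\ge\dots\ge\delta_k$ be these distances, and let $M'$ consist of the selected rows. The Cauchy–Binet formula gives

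$$\delta_k^{2k}\le\det(M'M'^\top)\le\sum_{|Q|=k}\prod_{j\in Q}\|v_j\|_1^2\le\frac{W^k}{k!}\le\Big(\frac{\mathrm eW}{k}\Big)^k.$$

Every row is within distance $\delta_k$ of the span of the first $d$ selected rows. □

**Remark 3.4.** Bounded minors alone do not imply our results. Consider the matrix whose rows are all vectors in $\{\pm n^{-1/2}\}^n$. Its minors are at most $1$ in absolute value by Hadamard's inequality. For uniform $\mu$, however, it has $2^{\Omega(n)}$ rows at pairwise distance at least $n^{-1/2}$. It also maps every sign vector to a vector of maximum norm $\sqrt n$.

### 3.2. Ratios of Two Flows

We call $b$ *generic* if $b_u\ne0$ for all $u\in V$ and its phase angles are pairwise distinct. The nongeneric vectors form finitely many hyperplanes. The *total variation* of a sequence $r_1,r_2,\dots$ is $\sum_l|r_{l+1}-r_l|$.

**Lemma 3.5.** *Let $b$ be generic with $\|b\|_1\le1$, and let $f=Hb$. Let $J\ge1$ be an integer and let $U$ be a set of lines with $|f_a|\ge2/J$. Then $U$ has an ordering with the following property. For every $x\in\mathbb R^{V'}$, the sequence of ratios $(Hx)_a/f_a$, $a\in U$, can be partitioned into at most $J$ subsequences, each of total variation at most $4J\|x\|_1$.*

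*Proof.* Reversing a line does not change its ratio, so we may assume $f_a>0$ for all $a\in A$. Let $\tau$ and $\psi$ be the negatives of the phase angles of $b$ and $x$. For $a=(u,v)$, we have

$$\tau_v-\tau_u=X_af_a>0,\qquad\psi_v-\psi_u=X_a(Hx)_a.$$

*Step 1: A system of particles.* We regard $\tau$ as time and $\psi$ as a position on the real line. Line $a=(u,v)$ becomes a particle of mass $f_a$ that lives during $[\tau_u,\tau_v]$ and moves uniformly from $\psi_u$ to $\psi_v$. Its velocity is the ratio $(Hx)_a/f_a$.

For each $u\in V$, we add an *outer* particle of mass $|b_u|$ and velocity $x_u/b_u$ that is at $\psi_u$ at time $\tau_u$. It lives during $(-\infty,\tau_u]$ if $b_u>0$ and during $[\tau_u,\infty)$ otherwise.

We call the distinct times $\tau_u$ *events*. All particles that end or start at the event $\tau_u$ are then located at $\psi_u$. The conservation law in (1), applied to $b$ and to $x$, says that the ending and the starting particles have the same total mass and the same total momentum. In particular, the total mass $m$ is constant, and $m=\frac12\sum_{u\in V}|b_u|\le1$.

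*Step 2: Convexity.* Let $m_p$ and $z_p(t)$ be the mass and position of particle $p$. For $s\in[0,m]$ and a time $t$ that is not an event, define

$$F_s(t)=\max\Big\{\sum_p\omega_pz_p(t)\colon\ 0\le\omega_p\le m_p,\ \sum_p\omega_p=s\Big\},$$

where $p$ runs over the living particles. The maximum selects mass $s$ from the highest positions. We claim that $F_s$ is convex on $\mathbb R$.

Between events, $F_s$ is a maximum of finitely many affine functions. The distribution of mass over positions has the same limit on both sides of an event $\tau_u$, so $F_s$ extends continuously. At $\tau_u$, choose an optimal selection from the particles that were alive just before. The ending particles share one position, so we may assume that the same fraction of each of them is selected. After $\tau_u$, select this fraction of each starting particle and leave the rest of the selection unchanged.

By conservation of mass, this selection remains feasible. By conservation of momentum, its value is a single affine function of $t$ near $\tau_u$. This function is at most $F_s$ and equals $F_s$ at $\tau_u$. Hence the left derivative of $F_s$ at $\tau_u$ is at most the right derivative, which proves the claim.

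Before the first event and after the last, only outer particles are alive. Every slope of $F_s$ there has the form $\pm\sum_{u\in V}\kappa_ux_u$ with $\kappa_u\in[0,1]$. Since $\sum_{u\in V}x_u=0$, its absolute value is at most $\frac12\sum_{u\in V}|x_u|\le\|x\|_1$. By convexity, the right derivative $F_s'$ satisfies

$$F_s'\text{ is nondecreasing on }\mathbb R\quad\text{and}\quad|F_s'|\le\|x\|_1.\tag{4}$$

*Step 3: Reading off the ratios.* For $a\in U$, choose distinct times $t_a$ that lie in the life span of $a$ and are not events. Order $U$ by these times. This ordering does not depend on $x$.

Given $x$, perturb the $t_a$ slightly, preserving these properties and their order, so that any two particles with the same position at time $t_a$ have the same velocity. Only finitely many times have to be avoided. Near $t_a$, the particles located together with $a$ then move as one group, and the mass above this group is a constant $s_a$.

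The group has mass at least $2/J$, and the interval $[s_a,s_a+2/J]\subseteq[0,m]$ contains $[(j-1)/J,j/J]$ for some $j=j(a)\in\{1,\dots,J\}$. Thus $F_{j/J}-F_{(j-1)/J}=z_a/J$ near $t_a$, and

$$\frac{(Hx)_a}{f_a}=J\big(F'_{j/J}(t_a)-F'_{(j-1)/J}(t_a)\big).$$

Partition $U$ according to $j(a)$. By (4), each part has total variation at most $4J\|x\|_1$. □

The partition in Lemma 3.5 depends on $x$, but the ordering does not. This allows us to average over $x$.

**Lemma 3.6.** *Let $b$, $f$, $J$, and $U$ be as in Lemma 3.5. Let $\Phi\in\mathbb R^{V'\times d}$ satisfy $\|\Phi z\|_1\le\|z\|_2$ for all $z$, and let $\xi_a\in\mathbb R^d$ be the rows of $H\Phi$. If the vectors $\xi_a/f_a$, $a\in U$, have pairwise Euclidean distances at least $\delta>0$, then*

$$|U|\le2J+64J^3\sqrt d/\delta.$$

*Proof.* Order $U$ as in Lemma 3.5 and form $K=\lfloor|U|/(2J)\rfloor$ disjoint blocks of $2J$ consecutive lines. Let $z\in\mathbb R^d$ be standard Gaussian and put $x=\Phi z$. The ratio of line $a$ is then $z^\top\xi_a/f_a$.

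Call two lines *close* if their ratios differ by less than $\delta/(4J)$. The difference is Gaussian with standard deviation at least $\delta$, so this has probability at most $1/(4J)$. A block has fewer than $2J^2$ pairs. Hence the number $Z_l$ of close pairs in block $l$ satisfies $\mathbb EZ_l\le J/2$.

For each $z$, take the partition from Lemma 3.5. Since it has at most $J$ parts, every block contains at least $J$ pairs that are consecutive in one of the subsequences. Adding the total variations gives

$$\frac{\delta}{4J}\sum_{l=1}^K(J-Z_l)\le4J^2\|x\|_1\le4J^2\|z\|_2.$$

Taking expectations yields $K\delta/8\le4J^2\sqrt d$. The claim follows from $|U|\le2J(K+1)$. □

### 3.3. Proof of Theorem 3.1

Let $U$ have pairwise distances greater than $\varepsilon$, with $|U|\ge2$. Apply Lemma 3.3 to $M=H\operatorname{diag}(\sqrt\mu)$, for which $W=1$. We obtain a subspace of dimension $d$, with

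$$1\le d\le\min\{n,16\mathrm e/\varepsilon^2\},$$

that is within $\varepsilon/4$ of all rows of $M$. Let the columns of $Q$ be an orthonormal basis of this subspace, and set $\Phi=\operatorname{diag}(\sqrt\mu)Q$. The Cauchy–Schwarz inequality gives $\|\Phi z\|_1\le\|z\|_2$. The rows $\xi_a$ of $H\Phi=MQ$ are the coordinates of the projected rows. Therefore

$$\|\xi_a-\xi_{a'}\|_2>\varepsilon/2\quad\text{for distinct }a,a'\in U.$$

At most one $a\in U$ has $\|\xi_a\|_2\le\varepsilon/4$, and we discard it. We divide the others into sets $U_1,\dots,U_d$ according to a coordinate of $\xi_a$ of largest absolute value.

Fix $i$ and put $\beta=\varepsilon/(8\sqrt d)$. For $a\in U_i$, we have $|\xi_{a,i}|\ge\|\xi_a\|_2/\sqrt d>2\beta$. The numbers $\xi_{a,i}$ are the flows of the $i$th column of $\Phi$, which has $1$-norm at most $1$. A generic $b$ with $\|b\|_1\le1$ that is close enough to this column thus has a flow $f=Hb$ with

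$$2\beta<|f_a|\le1\quad\text{and}\quad\|\xi_a\|_2\le2\sqrt d\,|f_a|\qquad(a\in U_i).$$

Subdivide $U_i$ by the sign of $f_a$ and by the integer $l\ge2$ with $l\beta<|f_a|\le(l+1)\beta$. Write $\sigma_a=\xi_a/f_a$. For distinct lines in the same part,

$$\frac\varepsilon2<\|f_a(\sigma_a-\sigma_{a'})+(f_a-f_{a'})\sigma_{a'}\|_2\le2l\beta\|\sigma_a-\sigma_{a'}\|_2+\frac\varepsilon4.$$

Hence $\|\sigma_a-\sigma_{a'}\|_2\ge\sqrt d/l$. A nonempty part has $l\beta<1$, so $J=\lceil2/(l\beta)\rceil\le3/(l\beta)$. By Lemma 3.6, the part has at most

$$2J+64J^3l\le66\cdot27\,l^{-2}\beta^{-3}$$

elements. Summing over $l$, the two signs, and $i$ gives $|U|=O(d\beta^{-3})=O(d^{5/2}\varepsilon^{-3})$.

For the partition, take a maximal set with pairwise distances greater than $\varepsilon/2$ and assign each line to a nearest member. □

**Example 3.7.** The exponent $8$ cannot be replaced by a number below $3$. Arrange $k^2$ nodes in a row, followed by $o$, and let $\mu$ be uniform on these $k^2$ nodes. Join each node to the next by $k$ pairs of parallel lines in series. Choose the reactances so that one line of the $i$th pair carries the share $\lambda_i=\frac12+\frac{i}{2k}$ of the flow, where $0\le i<k$. Then $H$ contains rows that equal $\lambda_i\mathbf 1_{\{1,\dots,j\}}$ on the support of $\mu$. At least $k^3/2$ of them have $j\ge k^2/2$, and their pairwise distances exceed $1/(3k)$.

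## 4. Applications in Energy Market Modeling

### 4.1. Redundant Line Limits

We consider one period here; several periods can be treated separately. Suppose that, for all strategies, the total injection lies in the box

$$\mathcal B=\{b\colon|b_u-b_u^0|\le w_u\text{ for all }u\in V'\}.$$

Let $P=\sum_uw_u>0$ and $\mu=w/P$. For $b\in\mathcal B$, the Cauchy–Schwarz inequality gives

$$|(H_a-H_{a'})(b-b^0)|\le P\,\|H_a-H_{a'}\|_\mu.\tag{5}$$

**Algorithm 1:** Selecting the relevant lines

*Input:* The network, its limits, the box $\mathcal B$, and $\varepsilon\in(0,1]$.

1. Greedily choose a maximal set of lines with pairwise distances greater than $\varepsilon/4$.
2. Form classes by assigning every line to a nearest chosen line.
3. In each class, mark a line minimizing $q_a^+-H_ab^0$ and a line minimizing $H_ab^0-q_a^-$.
4. Return the set $R$ of marked lines.

**Theorem 4.1.** *Algorithm 1 returns $O(\varepsilon^{-8})$ lines with the following properties.*

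(a) *If $b\in\mathcal B$ satisfies the limits of the lines in $R$, then it violates no other limit by more than $\varepsilon P/2$.*

(b) *The market in which the limits outside $R$ are deleted has the same equilibria as the market in which they are relaxed by $\varepsilon P$. All its equilibrium prices have the form $\pi=-H^\top(\gamma+\nu)$ with $\nu$ supported on $R$.*

*Proof.* The size bound is Theorem 3.1. The classes have diameter at most $\varepsilon/2$. Let $a'$ be the line marked for the upper limit in the class of $a$. By (5),

$$H_a(b-b^0)\le H_{a'}(b-b^0)+\frac{\varepsilon P}2\le q_{a'}^+-H_{a'}b^0+\frac{\varepsilon P}2\le q_a^+-H_ab^0+\frac{\varepsilon P}2.$$

Lower limits are symmetric, which proves (a).

An equilibrium injection of either market lies in $\mathcal B$. By (a), it satisfies the relaxed limits strictly. Such constraints do not affect its optimality in the linear problem (3), so the equilibria coincide. The form of $\pi$ follows from the optimality conditions of (3). □

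At least order $1/\varepsilon$ lines are needed in general. To see this, take a star with center $o$ and $k$ leaves, with $b^0=0$, $w_u=1$, and limits $\pm\frac12$. No line can be omitted if $\varepsilon<1/(2k)$.

The selection extends to changing topologies. Part (a) below concerns line switching as in Grübel et al. (2022), and Part (b) concerns security constraints.

**Corollary 4.2.** (a) *Let $A_+$ be a set of switchable lines with limits $|q_a|\le\bar q_a$, and suppose that $G-A_+$ is connected. There is a set $R$ of $O(\varepsilon^{-8})$ lines such that, for all switching decisions and all $b\in\mathcal B$, the limits on $R\cup A_+$ imply the other limits up to $\varepsilon(P+2\sum_{a\in A_+}\bar q_a)$.*

(b) *Let $r\ge1$. For every set $S$ of at most $r$ lines with $G-S$ connected, impose arbitrary limits on the line flows in $G-S$. Then at most $(Cr/\varepsilon)^{9r+8}$ of these limits imply all the others on $\mathcal B$ up to $\varepsilon P$.*

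*Proof.* (a) The flow on a switchable line acts on $G-A_+$ as two injections of absolute value at most $\bar q_a$. Enlarge $w$ accordingly and apply Theorem 4.1(a) to $G-A_+$.

(b) The restriction of $Hb$ to $G-S$ is the DC flow for the injections $b$ minus the transfers carried by $S$. Hence the row of line $a$ in $G-S$ is

$$H_a^S=H_a+\sum_{c\in S}\lambda^S_{ac}H_c,$$

where $\lambda^S_{ac}$ is the flow on $a$ in $G-S$ under a unit transfer from the tail to the head of $c$. DC flows are acyclic, so $|\lambda^S_{ac}|\le1$.

Put $\varepsilon'=\varepsilon/(2r+1)$ and partition the lines into classes of diameter at most $\varepsilon'$. List the elements of each $S$ in some order. Group the pairs $(a,S)$ by $|S|$, by the classes of all lines involved, and by the coefficients up to accuracy $\varepsilon'$. There are at most $(Cr/\varepsilon)^{9r+8}$ groups. Since $\|H_c\|_\mu\le1$, each has diameter at most $(2r+1)\varepsilon'=\varepsilon$. Now mark two limits per group as in Algorithm 1. □

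### 4.2. Existence of Equilibria

We return to an arbitrary number of periods.

**Theorem 4.3.** *Suppose that a convexified equilibrium with prices $\pi$ exists. Let $k$ be the largest number of pairs $(a,t)$ at which a limit is binding in any convexified equilibrium with these prices. Let $N$ be the minimum of $k$ and the number of nonconvex players. Then there is $s\in\mathbb R^{A\times T}$ with*

$$\|s\|_\infty\le CD\log(N+1)$$

*such that the market with limits $q^-+s$ and $q^++s$ has an equilibrium with prices $\pi$.*

The proof uses two lemmas. The first will reduce the number of strategies per player by sampling, as in Maurey's empirical method.

**Lemma 4.4.** *Let $Z_j$ be finitely many independent, finitely valued random vectors in $\mathbb R^{V'\times T}$ with mean zero. Then*

$$\mathbb E\Big\|H\sum_jZ_j\Big\|_\infty^2\le64\sum_j\mathbb E\|Z_j\|^2.$$

*Proof.* We bound the maximum over the periods by their sum, so one period suffices. Symmetrization with independent uniform signs $\epsilon_j$ costs a factor of at most $4$; see Ledoux and Talagrand (1991, Lemma 6.3). It remains to show, for fixed vectors $z_j$, that

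$$\mathbb E\Big\|H\sum_j\epsilon_jz_j\Big\|_\infty^2\le16\sum_j\|z_j\|_1^2.$$

The left side is convex in each $z_j$, so we may assume that each $z_j$ is supported on one node. It is also convex in $H$. By Kirchhoff's theorem, $H$ is a convex combination of the matrices that route along spanning trees; see Bollobás (1998, Chapter II). We may thus assume that the network is a tree.

Number the $z_j$ in the depth-first order of their nodes, starting at $o$. Each line flow is then a difference of two partial sums of independent centered variables. Doob's $L^2$-inequality gives the claim. □

The second lemma selects one strategy per player. Theorem 3.1 enters in its last step.

**Lemma 4.5.** *Let $N\ge2$ and let $v_{ij}\in\mathbb R^{V'\times T}$ satisfy $\|v_{ij}\|\le1$ for $i,j\in\{1,\dots,N\}$. There are indices $j(i)$ with*

$$\Big\|H\sum_i\Big(v_{i,j(i)}-\frac1N\sum_jv_{ij}\Big)\Big\|_\infty=O(\log N).$$

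*Proof.* We move weights $\lambda_{ij}$ by a random walk that starts at $\lambda_{ij}=1/N$. Put $\eta=1/(2N^2)$ and $\alpha=\eta/N$. Call $(i,j)$ *active* if $\lambda_{ij}>\eta$ and $\lambda_{ij'}>\eta$ for some $j'\ne j$. Let $F$ be the set of active pairs. The walk stops when $F$ is empty.

*One step.* Let $W_t=\sum_{(i,j)\in F}\|v_{ij,t}\|_1^2$, so that $\sum_tW_t\le|F|$. For each $t$, apply Lemma 3.3 to the active vectors $v_{ij,t}$ with $d=\lfloor W_t/4\rfloor$. This gives a subspace $E_t\subseteq\mathbb R^F$ within distance $\sqrt{4\mathrm e}$ of every row $(H_av_{ij,t})_{(i,j)\in F}$.

Let $E\subseteq\mathbb R^F$ consist of the vectors that are orthogonal to all $E_t$ and whose entries sum to zero for each $i$. These are at most $|F|/4+|F|/2$ conditions, so $\dim E\ge|F|/4$. Choose an orthonormal basis $(u_l)$ of $E$ and add $\alpha\sum_l\epsilon_lu_l$ to the active weights, with fresh independent signs.

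A step has length at most $\alpha N=\eta$. Thus the weights stay nonnegative and sum to $1$ for each $i$. Inactive pairs remain inactive.

*Duration.* Let $\Psi=\sum_F\lambda_{ij}(1-\lambda_{ij})\le|F|/4$. One step decreases $\Psi$ in conditional expectation by at least $\alpha^2\dim E\ge\alpha^2\Psi$. Moreover, $\Psi\ge\eta$ as long as $F\ne\emptyset$. After $L=\lceil\alpha^{-2}\ln(2N^4)\rceil$ steps, Markov's inequality gives

$$\Pr(F\ne\emptyset)\le\frac{N^2}{4\eta}\,\mathrm e^{-\alpha^2L}\le\frac14.$$

*Error on one line.* Let $x=\sum_{ij}(\lambda_{ij}-1/N)v_{ij}$ after $L$ steps. By the choice of $E_t$, each step changes $H_ax_t$ by a sum of independent signs whose coefficients have squared sum at most $4\mathrm e\alpha^2$. Multiplying the resulting bounds on the conditional moment generating functions yields

$$\Pr(|H_ax_t|>\rho)\le2\exp\big(-\rho^2/(8\mathrm e\alpha^2L)\big),\qquad\alpha^2L=O(\log N).\tag{6}$$

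*Error on all lines.* Componentwise, $|x_t|\le w_t:=\sum_{ij}|v_{ij,t}|$. The numbers $P_t=\|w_t\|_1$ satisfy $\sum_tP_t^2\le N^4$ by the triangle inequality. If $P_t\le1$, then $\|Hx_t\|_\infty\le1$.

There are at most $N^4$ other periods, and each has $P_t\le N^2$. For each of them, apply Theorem 3.1 with $\mu=w_t/P_t$ and $\varepsilon=N^{-2}$, and fix one line in every class. This gives $O(N^{22})$ pairs $(a,t)$ in total, chosen independently of the walk. By (5), every other flow in these periods differs by at most $1$ from the flow at one of these pairs. A union bound in (6) shows that $\|Hx\|_\infty=O(\log N)$ with probability at least $3/4$.

Fix an outcome with this bound and with $F=\emptyset$. For each $i$, exactly one weight $\lambda_{i,j(i)}$ exceeds $\eta$. Set it to $1$ and the others to $0$. This changes $\lambda$ by at most $2N^2\eta=1$ in the $1$-norm, and hence every flow by at most $1$. □

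*Proof of Theorem 4.3.* Write each $\bar b_i$ as a convex combination of finitely many points of $S_i(\pi)$, using a single point for convex players. The weights for which the total injection is feasible for (3) form a polytope. Those for which it solves (3) form a nonempty face. We pass to a vertex of this face, which is again a convexified equilibrium with prices $\pi$.

At this vertex, at most $k$ players have two or more positive weights. Otherwise, the perturbations of the positive weights that preserve each player's weight sum would form a space of dimension greater than $k$. A nonzero one would then preserve all binding limits, which is impossible at a vertex. Thus at most $N$ players have $\bar b_i\notin S_i(\pi)$.

We leave all other players unchanged and may assume that exactly $N$ remain. We claim that there are $b_i\in S_i(\pi)$ such that $\beta=\sum_i(b_i-\bar b_i)$ satisfies

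$$\|H\beta\|_\infty\le CD\log(N+1).\tag{7}$$

For $N\le1$, this follows from Lemma 3.2. For $N\ge2$, draw independent points $Z_{i1},\dots,Z_{iN}\in S_i(\pi)$ with mean $\bar b_i$, and put $v_{ij}=(Z_{ij}-\bar b_i)/D$. Then $\|v_{ij}\|\le1$. By Lemma 4.4, some outcome has $\|H\sum_{ij}v_{ij}/N\|_\infty\le8$. Lemma 4.5 now gives (7) with $b_i=Z_{i,j(i)}$.

Finally, set $s=H\beta$. Shifting the limits by $s$ translates the feasible set of (3) by $\beta$. The objective is linear, so $\sum_i\bar b_i+\beta$ is optimal for the translated problem. This injection is a sum of best responses, so the market clears. □

If the limits may not be changed, the error can be borne by the TSO alone.

**Corollary 4.6.** *Suppose that there are $N$ nonconvex players, and let $\rho=CD\log(N+1)$ with the constant from (7). Assume that $q^-\le-c$ and $q^+\ge c$ on all lines, including those at $o$, where $c>2\rho$. Assume also that the market with limits $(1-\rho/c)q^\pm$ has a convexified equilibrium. Then there are prices and a market-clearing outcome within the original limits at which all players in $I$ choose best responses and the TSO earns at least the fraction $1-2\rho/c$ of its maximal profit.*

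*Proof.* Take the prices of the convexified equilibrium. Let $\mathcal F$ be the original feasible set of (3), let $\Pi$ be its optimal value, and put $\delta=\rho/c$. The proof of Theorem 4.3 gives a sum of best responses $\bar b+\beta$, where $\bar b$ is optimal over $(1-\delta)\mathcal F$ and $\|H\beta\|_\infty\le\rho$. The latter implies $\pm\beta\in\delta\mathcal F$. Hence $\bar b+\beta\in\mathcal F$ by convexity, and its profit is at least $(1-\delta)\Pi-\delta\Pi$. □

**Example 4.7.** The logarithm in Theorem 4.3 is necessary because of a known discrepancy bound. For $N=3^\ell$, Newman and Nikolov (2011, Theorem 1) construct three orderings of $N$ elements such that every signing has a prefix sum of absolute value at least $\ell/3+1$ in one of them.

Take $N$ players with zero costs, each injecting $+1$ or $-1$ at its own node. Add three paths that end at $o$, and join each player by lines of reactance $1$ to its position in each ordering on the corresponding path. With $\gamma=0$ and all limits zero, zero prices and injections form a convexified equilibrium.

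As the reactances on the paths tend to zero, every injection splits equally among its three lines. The path flows thus tend to one third of the prefix sums. For small enough reactances, no outcome is feasible unless some limit changes by at least $\ell/9$.

## 5. Conclusion

At a given accuracy relative to the total injection range, a DC network imposes only polynomially many constraints on a market, however large the network is. For a TSO with a fixed topology and linear costs, this bounds the change of limits that turns a convexified equilibrium into an exact one. The bound is logarithmic in the number of nonconvex players and independent of the network.

These results are structural, and our constants and exponents are too large for numerical use. The best exponent lies between $3$ and $8$ in Theorem 3.1 and between $1$ and $8$ for the number of limits that must be kept. We do not know whether the logarithm in Theorem 4.3 is needed on planar networks in a single period. Finally, Theorem 4.3 does not cover a TSO that switches lines, and none of our results covers nonlinear gas flow. Whether Theorem 3.1 has an analogue for the Weymouth law remains open.
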